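\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{Ran}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A Short Proof of Partial Regularity for Semiconvex Supersolutions]{A Short Proof of the Partial Regularity of Semiconvex Viscosity Supersolutions to Elliptic HJB Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Federico, Ferrari and Rosestolato proved two facts about locally semiconvex viscosity supersolutions of possibly degenerate Hamilton--Jacobi--Bellman (HJB) equations in finite dimension. Such a function is differentiable along the span of the ranges of the diffusion matrices, and its differential along a continuously varying family of subspaces of that span is continuous. This note gives a short proof under the same hypotheses. Both facts are read off from one limit for subgradients, which comes from the inequality $|s|\geq ts^2$ for $|s|\leq 1/t$. From convex analysis we use only that convex functions are locally Lipschitz and have supporting hyperplanes. The same limit shows that the derivative along a continuous vector field with values in the span is continuous, even where the dimension of the span changes.
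\end{abstract}

\maketitle

\section{Introduction}

Fix an open set $\mathcal{O}\subseteq\R^n$ and a nonempty set $A$. Let $\sigma$, $\beta$, $g$, $\rho$ be arbitrary functions on $\mathcal{O}\times A$, with values in $\R^{n\times m}$, $\R^n$, $\R$, $\R$, respectively. For $r\in\R$, $p\in\R^n$ and a symmetric $n\times n$ matrix $P$, put
\begin{equation}\label{eq:L}
\mathcal{L}(a,x,r,p,P)\coloneqq g(x,a)+\langle\beta(x,a),p\rangle+\frac12\Tr\big(\sigma(x,a)\sigma^*(x,a)P\big)-\rho(x,a)r .
\end{equation}
This note concerns the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{eq:HJB}
\sup_{a\in A}\mathcal{L}\big(a,x,v(x),Dv(x),D^2v(x)\big)=0,\qquad x\in\mathcal{O},
\end{equation}
whose directions of diffusion at $x$ form the subspace
\[
R(x)\coloneqq\Span\bigcup_{a\in A}\range\sigma(x,a).
\]
Federico, Ferrari and Rosestolato \cite[Theorem 2.3]{FFR} showed that a locally semiconvex viscosity supersolution $v$ of \eqref{eq:HJB} is differentiable at $x$ along $R(x)$. They also showed that its differential along subspaces $S(x)\subseteq R(x)$ is continuous, provided $S(x)$ depends continuously on $x$. We give a simpler proof of their full result, restated below as Theorem~\ref{thm:main}.

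For uniformly elliptic equations, quantitative regularity of semiconvex supersolutions was obtained in \cite{BM} and \cite{BFM}. For degenerate equations with arbitrary coefficients, the only earlier proof that we know is the one in \cite{FFR}. It first treats a single direction in a single $\range\sigma(x,a)$, by contradiction, with test functions built from a family of auxiliary profiles. It then passes to sums of such directions, next to the subspace $R(x)$, and finally to continuity. These stages rely on the formula for directional derivatives of convex functions, on two differentiability criteria \cite[Theorems 23.4, 25.1, 25.2]{Rock}, and on a closedness theorem for subdifferentials \cite[Proposition 3.3.4]{CS}.

We go in the opposite order and begin with a continuity statement. For any choice of subgradients $p_y$ of $v$ at the points $y$, we show that
\begin{equation}\label{eq:key}
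\lim_{y\to x}P_{R(x)}(p_y-p_x)=0,
\end{equation}
where $P_{R(x)}$ is the orthogonal projection onto $R(x)$. The test functions needed for this are quadratic polynomials. Each half of the theorem then follows from \eqref{eq:key} by one displayed formula. Individual directions never have to be assembled, because a vector orthogonal to every $\range\sigma(x,a)$ is automatically orthogonal to their span. The auxiliary profiles and the four results just listed are not used.

The ingredients have the following origins. The idea of touching two supporting paraboloids from below, with their mean slope and a large second derivative across the kink, is that of \cite{FFR}. Doing this with a parabola is the usual viscosity argument for smooth fit in dimension one (see \cite{Pham07} and \cite[Chapter 5]{Pham09}). Compactness of subgradients, followed by a two-sided bound on the increment, is a classical way to prove that a convex function with a unique subgradient is differentiable (see \cite[Lemma 2.2]{HL}). Our contribution is to combine these so that the whole theorem reduces to \eqref{eq:key}.

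Section~\ref{sec:main} contains the theorem and its complete proof. Sections~\ref{sec:drift} and~\ref{sec:stop} return briefly to the applications considered in \cite{FFR}: first drift control, where \eqref{eq:key} gives continuity without a constant-rank condition, and then optimal stopping and impulse control.

\subsection*{Notation}
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. A matrix $M$ has transpose $M^*$ and range $\range M$, and $I$ is the identity matrix. The orthogonal projection onto a subspace $S\subseteq\R^n$ is $P_S$.

\section{Partial regularity of semiconvex supersolutions}
\label{sec:main}

Let $v\colon\mathcal{O}\to\R$ and $x\in\mathcal{O}$. The subgradients of $v$ at $x$ are the elements of
\[
D^-v(x)\coloneqq\Big\{p\in\R^n\colon\liminf_{h\to0}\frac{v(x+h)-v(x)-\langle p,h\rangle}{|h|}\geq0\Big\}.
\]
The function $v$ is \emph{differentiable at $x$ along a subspace $S$} if, for some $p\in S$,
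\[
v(x+h)-v(x)-\langle p,h\rangle=o(|h|)\qquad\text{as }h\to0,\ h\in S.
\]
Such a $p$ is unique and is written $D_Sv(x)$. We allow $S=\{0\}$, in which case $D_Sv(x)=0$. The next two definitions agree with those of \cite{FFR}.

\begin{definition}[Semiconvexity]
The function $v$ is locally semiconvex if every point of $\mathcal{O}$ is the center of an open ball $B\subseteq\mathcal{O}$ on which, for some $c\geq0$,
\begin{equation}\label{eq:sc}
v(\lambda z+(1-\lambda)y)\leq\lambda v(z)+(1-\lambda)v(y)+c\lambda(1-\lambda)|z-y|^2
\end{equation}
for all $y,z\in B$ and $\lambda\in[0,1]$.
\end{definition}

\begin{definition}[Viscosity supersolution]
A lower semicontinuous $v$ is a viscosity supersolution of \eqref{eq:HJB} if
\[
\mathcal{L}\big(a,x,v(x),D\varphi(x),D^2\varphi(x)\big)\leq0\qquad\forall a\in A
\]
whenever $\varphi\in C^2(\mathcal{O})$ and $x\in\mathcal{O}$ is a local minimum point of $v-\varphi$.
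\end{definition}

We take one textbook statement for granted. \emph{A real-valued convex function $w$ on an open ball $B\subseteq\R^n$ is locally Lipschitz, and for every $y\in B$ there is $\xi\in\R^n$ such that $w(z)\geq w(y)+\langle\xi,z-y\rangle$ for all $z\in B$} (see \cite[Theorem 10.4 and the existence part of Theorem 23.4]{Rock}).

\begin{theorem}[{\cite[Theorem 2.3]{FFR}}]\label{thm:main}
Suppose that $v\colon\mathcal{O}\to\R$ is a locally semiconvex viscosity supersolution of \eqref{eq:HJB}.
\begin{enumerate}[(i)]
\item At every $x\in\mathcal{O}$, the function $v$ is differentiable along $R(x)$, and
\[
P_{R(x)}D^-v(x)=\{D_{R(x)}v(x)\}.
\]
\item Let $S(x)\subseteq R(x)$ be subspaces, given for $x$ in an open set $\mathcal{D}\subseteq\mathcal{O}$, such that $x\mapsto P_{S(x)}$ is continuous. Then $x\mapsto D_{S(x)}v(x)$ is well defined and continuous on $\mathcal{D}$. In particular, $v\in C^1(\mathcal{D})$ when $R(x)=\R^n$ throughout $\mathcal{D}$.
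\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x\in\mathcal{O}$ and a ball $B$ centered at $x$ on which \eqref{eq:sc} holds. That inequality says that $w\coloneqq v+c|\cdot|^2$ is convex on $B$. Hence $D^-v(y)\neq\emptyset$ for $y\in B$, as it contains $\xi-2cy$ with $\xi$ as above. After shrinking $B$, we may also assume that $v$ is $K$-Lipschitz on $B$ for some $K$.

Every $p\in D^-v(y)$ satisfies $\langle p,e\rangle\leq\liminf_{\lambda\downarrow0}\lambda^{-1}\big(v(y+\lambda e)-v(y)\big)$ for all $e\in\R^n$. Taking $e=p$ gives $|p|\leq K$. Taking $e=z-y$ and using \eqref{eq:sc} gives
\begin{equation}\label{eq:support}
v(z)\geq v(y)+\langle p,z-y\rangle-c|z-y|^2\qquad\forall y,z\in B,\ p\in D^-v(y).
\end{equation}
For each $y\in B$, choose an arbitrary $p_y\in D^-v(y)$.

\medskip
\noindent\emph{Proof of \eqref{eq:key}.}
The $p_y$ are bounded, so it is enough to show that $q-p_x\perp R(x)$ whenever $y_k\to x$ and $p_{y_k}\to q$. Put $p\coloneqq(q+p_x)/2$ and $d\coloneqq(q-p_x)/2$. Apply \eqref{eq:support} with $z=x+h$, once at $y=x$ and once at $y=y_k$, and let $k\to\infty$. For every $t>0$ we obtain
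\begin{align*}
v(x+h)-v(x)+c|h|^2&\geq\max\{\langle p_x,h\rangle,\langle q,h\rangle\}\\
&=\langle p,h\rangle+|\langle d,h\rangle|\ \geq\ \langle p,h\rangle+t\langle d,h\rangle^2,
\end{align*}
as soon as $x+h\in B$ and $|\langle d,h\rangle|\leq1/t$. Thus $v-\varphi$ has a local minimum at $x$ for the polynomial $\varphi(x+h)\coloneqq\langle p,h\rangle+t\langle d,h\rangle^2-c|h|^2$. The supersolution property yields, for every $a\in A$,
\[
0\geq\mathcal{L}\big(a,x,v(x),p,2t\,dd^*-2cI\big)=\mathcal{L}\big(a,x,v(x),p,-2cI\big)+t\,|\sigma^*(x,a)d|^2 .
\]
Since $t>0$ is arbitrary, $\sigma^*(x,a)d=0$ for every $a\in A$. This means that $d\perp R(x)$.

\medskip
\noindent\emph{Proof of (i).}
Let $y=x+h\in B$ with $h\in R(x)$. Using \eqref{eq:support} from $x$ to $y$, and then from $y$ to $x$, we get
\[
-c|h|^2\leq v(y)-v(x)-\langle P_{R(x)}p_x,h\rangle\leq\langle P_{R(x)}(p_y-p_x),h\rangle+c|h|^2 .
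\]
By \eqref{eq:key}, the right-hand side is $o(|h|)$. Hence $D_{R(x)}v(x)$ exists and equals $P_{R(x)}p_x$. As $p_x\in D^-v(x)$ was arbitrary, (i) follows.

\medskip
\noindent\emph{Proof of (ii).}
Let $x\in\mathcal{D}$ and $y\in B\cap\mathcal{D}$. Since $S(y)\subseteq R(y)$, item (i) at the point $y$ shows that $D_{S(y)}v(y)$ exists and equals $P_{S(y)}p_y$. Therefore
\[
D_{S(y)}v(y)-D_{S(x)}v(x)=\big(P_{S(y)}-P_{S(x)}\big)p_y+P_{S(x)}P_{R(x)}(p_y-p_x).
\]
As $y\to x$, the first term on the right tends to $0$ because $|p_y|\leq K$, and the second tends to $0$ by \eqref{eq:key}. The last assertion is the case $S\equiv\R^n$.
\end{proof}

\section{Applications to drift-control problems}
\label{sec:drift}

The hypothesis of Theorem~\ref{thm:main}(ii) forces $\dim S(x)$ to be locally constant. The limit \eqref{eq:key} involves only the subspace at the limit point, so it also gives information where the dimension changes.

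\begin{corollary}\label{cor:field}
Let $v$ be a locally semiconvex viscosity supersolution of \eqref{eq:HJB}, let $\Theta$ be a metric space, and let $b\colon\mathcal{O}\times\Theta\to\R^n$ be continuous, with $b(x,\theta)\in R(x)$ for all $(x,\theta)$. Then $(x,\theta)\mapsto\langle b(x,\theta),D_{R(x)}v(x)\rangle$ is continuous.
\end{corollary}

\begin{proof}
Fix $(x,\theta)$ and choose $p_y$ as in the proof of Theorem~\ref{thm:main}. By item (i), the increment of the function between $(x,\theta)$ and a nearby point $(y,\theta')$ is
\[
\langle b(y,\theta')-b(x,\theta),p_y\rangle+\langle b(x,\theta),P_{R(x)}(p_y-p_x)\rangle .
\]
It tends to $0$ as $(y,\theta')\to(x,\theta)$, by the bound $|p_y|\leq K$ and \eqref{eq:key}.
\end{proof}

Following \cite[Section 3.2]{FFR}, consider controlled dynamics
\[
dX_t=\big(\beta_0(X_t)+\beta_1(X_t,\alpha_t)\big)dt+\sigma(X_t)dW_t,\qquad\beta_1(x,a)\in\range\sigma(x),
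\]
with running reward $g(x,a)$ and discount rate $\rho(x)$. Assume that the value function $V$ is a locally semiconvex viscosity supersolution of the corresponding equation \eqref{eq:HJB}. The candidate feedback map is
\[
G(x)\coloneqq\argmax_{a\in A}F(x,a),\qquad F(x,a)\coloneqq g(x,a)+\langle\beta_1(x,a),D_{R(x)}V(x)\rangle .
\]
Suppose also that $A$ is a compact metric space and that $g$ and $\beta_1$ are continuous. Then $F$ is continuous by Corollary~\ref{cor:field}, and hence so is $x\mapsto\max_{a}F(x,a)$. It follows that $G$ has nonempty values and closed graph, so $G$ is continuous if it is single-valued. No condition on the rank of $\sigma$ is needed. Whether $G$ is optimal is a separate question, which we do not address.

\begin{remark}
The map $x\mapsto D_{R(x)}v(x)$ itself may be discontinuous. Take $n=m=1$, $\sigma(x)=x$ and $\beta=g=\rho=0$. Then $v(x)=|x|$ is a convex supersolution. The function $D_{R(x)}v(x)=\operatorname{sgn}x$ jumps at the origin, whereas $\sigma(x)D_{R(x)}v(x)=|x|$ is continuous.
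\end{remark}

\section{Applications to optimal stopping and impulse control}
\label{sec:stop}

A supersolution of the variational inequality of a stopping or impulse control problem is a supersolution of an equation of the form \eqref{eq:HJB} that lies above an obstacle (see \cite[Section 4]{FFR}). The directional smooth fit pointed out in \cite{FFR} can be stated as follows.

\begin{corollary}\label{cor:fit}
Let $v$ be a locally semiconvex viscosity supersolution of \eqref{eq:HJB}. Let $\psi\colon\mathcal{O}\to\R$ and $x\in\mathcal{O}$ satisfy $\psi\leq v$, $\psi(x)=v(x)$ and $D^-\psi(x)\neq\emptyset$. Then $\psi$ is differentiable at $x$ along $R(x)$, and $D_{R(x)}\psi(x)=D_{R(x)}v(x)$.
\end{corollary}

\begin{proof}
Any $q\in D^-\psi(x)$ belongs to $D^-v(x)$. By Theorem~\ref{thm:main}(i), as $h\to0$ in $R(x)$,
\[
o(|h|)\leq\psi(x+h)-\psi(x)-\langle q,h\rangle\leq v(x+h)-v(x)-\langle q,h\rangle=o(|h|).\qedhere
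\]
\end{proof}

In optimal stopping, $\psi$ is the reward and $x$ is a point of the stopping region. In impulse control on $\R^n$, with cost $c_0|\xi|+c_1$ for a jump $\xi$ and $c_0,c_1>0$, the obstacle condition is $v(y)\geq v(z)-c_0|z-y|-c_1$ for all $y,z$. If equality holds at $(y,z)=(x,x+\xi)$, then $\xi\neq0$. For $v$ as in Corollary~\ref{cor:fit}, the choice $\psi(y)=v(x+\xi)-c_0|x+\xi-y|-c_1$ then gives
\[
D_{R(x)}v(x)=c_0\,P_{R(x)}\frac{\xi}{|\xi|}.
\]

\end{document}
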